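\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbf p}
\newcommand{\M}{\mathcal M}
\newcommand{\TI}{\textup{Type-I}}
\newcommand{\TII}{\textup{Type-II}}

\title{A Short Proof of the Phase Transition\\ for Change Detection in LLM APIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At low temperature, a small change in an LLM is easiest to detect on inputs whose top logits are tied. Chauvin et al.\ made this precise with a phase transition theorem: as the temperature goes to zero, the signal-to-noise ratio of the detection problem vanishes if the top token is unique, and generically diverges otherwise. We prove their theorem from the definitions in two short steps. Measuring the logits relative to one token cancels the matrix inverse in the signal-to-noise ratio and leaves a variance. One expansion of this variance then gives both phases, the rate of divergence, and the case that the original statement leaves out. The proof needs no formula for the inverse, no block matrices and no matrix norms. We also give a short proof of the companion theorem, which converts the signal-to-noise ratio into the power of the optimal test.
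\end{abstract}

\section{Introduction}

The model behind an LLM API can be fine-tuned, quantized or replaced without its users being told. A user who sees only output tokens must detect such a change statistically, and pays for every query \citep{gao}. It therefore matters which prompts carry the most information about the model.

\citet{b3it} answer this question with \emph{Border Inputs} (BIs), the prompts on which several tokens share the largest logit. Their main theoretical result (their Theorem~3.3) concerns a signal-to-noise ratio $\SNR^2(h)$ attached to a parameter change in direction $h$. As the temperature $\tau$ goes to zero, this ratio diverges on BIs for almost every $h$, and vanishes on all other prompts. The dichotomy is the basis of their detector, B3IT.

The definition of $\SNR^2(h)$ contains an inverse covariance matrix. The original proof writes this inverse out, evaluates a block matrix product, and then handles the two phases by different arguments. Our starting point is that the inverse never has to be computed, because the derivative of the softmax is given by the very matrix being inverted. What remains is a variance, whose behavior at low temperature can be read off directly.

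\paragraph{Contributions.}
\textbf{(1)} We give a two-step proof of the phase transition (Theorem~\ref{thm:main}), under the original hypotheses and with no appeal to an earlier lemma or to the theory of Fisher information.
\textbf{(2)} The same proof determines $\SNR^2(h)$ up to an additive $o(1)$. This shows that the original sufficient condition for divergence is also necessary.
\textbf{(3)} We reprove the power formula that gives $\SNR^2(h)$ its meaning (Theorem~\ref{thm:power}), expanding the likelihood only to first order.

\textbf{Roadmap.} Section~\ref{s:model} fixes the model. Section~\ref{s:theory} states the results and compares the proofs, and Section~\ref{s:related} credits the classical ideas involved. The proof of the main theorem is Appendix~\ref{proof:main}, which uses only the definitions and \eqref{eq:var}.

\section{System model}
\label{s:model}

We work in the setting of \citet{b3it}. A prompt is fixed, and each query returns one token in $\{1,\dots,d\}$, with $d\ge2$, independently of the other queries.

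\paragraph{Logits and temperature.}
A model with parameters $\theta\in\R^q$ produces logits $z=z(\theta)\in\R^d$. We assume that $z$ is differentiable at the reference parameter, with Jacobian $J_z$. At temperature $\tau>0$, the token distribution $\p=\p(\theta)$ is
\[
p_i=\frac{e^{z_i/\tau}}{\sum_{j=1}^d e^{z_j/\tau}},\qquad i=1,\dots,d.
\]
A change replaces $\theta$ by $\theta+\epsilon h$, where $h\in\mathbb S^{q-1}$ is a unit vector.

\paragraph{Reduced coordinates.}
For $v\in\R^d$, let $\bar v:=(v_1,\dots,v_{d-1})$. Set
\[
\Sigma(\p):=\operatorname{diag}(\p)-\p\p^T,
\qquad
F:=\operatorname{diag}(\bar\p)-\bar\p\,\bar\p^T .
\]
Writing $\Var_{\p}(v):=\sum_i p_iv_i^2-(\sum_i p_iv_i)^2$, we have by definition
\begin{equation}
\label{eq:var}
v^T\Sigma(\p)v=\Var_{\p}(v),
\qquad\text{and}\qquad
\bar v^TF\bar v=\Var_{\p}(v)\quad\text{if } v_d=0 .
\end{equation}
All $p_i$ are positive, so only constant vectors have zero variance, and $F$ is positive definite.

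\paragraph{Signal-to-noise ratio.}
Let $J$ be the Jacobian of $\theta\mapsto\bar\p(\theta)$. The quantity of interest is
\begin{equation}
\label{eq:snr}
\SNR^2(h):=(Jh)^TF^{-1}(Jh).
\end{equation}
Note that $\p$, $F$ and $J$ depend on $\tau$, whereas $z$ and $J_z$ do not.

\section{Theoretical analysis}
\label{s:theory}

We first explain the idea of the proof, then recall why $\SNR^2(h)$ measures detectability, and finally state the phase transition. The two theorems are proved independently of each other.

\subsection{Rationale}

The softmax depends only on the differences $z_i-z_d$. If $v$ is the derivative of these differences along $h$, then $Jh=F\bar v/\tau$. Hence $F^{-1}$ cancels in \eqref{eq:snr}, and $\tau^2\,\SNR^2(h)$ is a variance under $\p$.

As $\tau\to0$, the distribution $\p$ approaches the uniform distribution on the top tokens faster than any power of $\tau$. We may therefore replace $\p$ by its limit, even after dividing by $\tau^2$. The number of top tokens plays no role until the limiting variance is evaluated.

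\subsection{The Local Testing Framework}

Fix $\tau>0$ and $s\in\R$. We observe $n$ independent tokens and test $\p_0:=\p(\theta)$ against $\p_n:=\p(\theta+sh/\sqrt n)$. A test is a function $\phi$ of the sample with values in $[0,1]$. Its errors are $\TI(\phi):=\E_{\p_0}\phi$ and $\TII(\phi):=1-\E_{\p_n}\phi$. We write $\Phi$ for the standard normal distribution function and $Q_\alpha:=\Phi^{-1}(1-\alpha)$. The following is Theorem~3.1 of \citet{b3it}.

\begin{theorem}[Power of Optimal Tests]
\label{thm:power}
Fix $\alpha\in(0,1)$. For each $n$, let $\phi_n$ minimize $\TII$ subject to $\TI\le\alpha$. Then
\[
\TII(\phi_n)\to\Phi\Bigl(Q_\alpha-\sqrt{s^2\,\SNR^2(h)}\Bigr)
\qquad\text{as } n\to\infty .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:power}.
\end{proof}

\paragraph{Takeaway.}
At a fixed temperature, the best asymptotic power against a small change is an increasing function of $\SNR^2(h)$. It remains to see how this number depends on the temperature.

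\subsection{The Zero-Temperature Limit}

Let $\M:=\{i: z_i=\max_j z_j\}$ be the set of top tokens and $k:=|\M|$. Let $\pi\in\R^d$ be the uniform distribution on $\M$, and $\Sigma_{\M}:=\Sigma(\pi)$. The two items below are Theorem~3.3 of \citet{b3it}.

\begin{theorem}[Phase Transition]
\label{thm:main}
For every direction $h$, as $\tau\to0$,
\begin{equation}
\label{eq:main}
\SNR^2(h)=\frac{h^TJ_z^T\Sigma_{\M}J_zh}{\tau^2}+o(1).
\end{equation}
In particular:
\begin{itemize}
\item $\SNR^2(h)\to0$ when $k=1$;
\item $\SNR^2(h)\to+\infty$ when $k\ge2$ and $h^TJ_z^T\Sigma_{\M}J_zh\neq0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

\begin{remark}[On the exceptional directions]
\label{rem:generic}
The numerator in \eqref{eq:main} is zero exactly when all top logits have the same derivative along $h$. In that case $\SNR^2(h)\to0$, even on a BI. Suppose that $k\ge2$ and that, as in \citet{b3it}, the logits come from a linear head $z=Wr(\theta_{\mathrm{pre}})+b$ with $\theta=(\theta_{\mathrm{pre}},W,b)$. Then these directions form a null set of the sphere (Appendix~\ref{proof:generic}), which recovers their Remark~3.4.
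\end{remark}

\paragraph{Takeaway.}
At low temperature, $\SNR^2(h)$ grows like $\tau^{-2}$ if the change breaks a tie between top tokens to first order. In every other case it tends to zero.

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists the steps of the original argument and what replaces each of them. Its first two rows make up the whole proof of the main theorem.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.19\linewidth}p{0.41\linewidth}p{0.30\linewidth}}
\toprule
Step & \citet{b3it} & This paper\\
\midrule
Removing $F^{-1}$ & Sherman--Morrison formula for $F^{-1}$, then a block matrix product evaluated block by block (B.3) & The identity $Jh=F\bar v/\tau$\\[3pt]
Letting $\tau\to0$ & Operator norm and trace bounds for $k=1$, continuity for $k\ge2$ (B.4) & The estimate $\p=\pi+o(\tau^2)$, for all $k$\\
\midrule
Generic directions & Traces of Kronecker products (B.5) & One nonzero linear form\\[3pt]
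Power formula & Second-order likelihood expansion, multivariate limits, convergence of the optimal thresholds (B.1, B.2) & First-order expansion, a scalar limit, fixed thresholds\\
\bottomrule
\end{tabular}
\caption{The two arguments, step by step. Labels in parentheses refer to the appendices of \citet{b3it}.}
\label{tab:compare}
\end{table}

The first row can also be obtained by combining three known facts. The matrix $F^{-1}$ is the Fisher information of a categorical distribution, Fisher information transforms through Jacobians, and the Fisher information of a softmax is a covariance. Written out, that route still has to identify $F^{-1}$, differentiate the softmax and compute the second moment of the score. Our proof keeps only the differentiation.

\section{Related Work}
\label{s:related}

\paragraph{Change detection in LLM APIs.}
The closest work is \citet{b3it}, to whom the phase transition and its use for change detection are due. Earlier, \citet{gao} cast API auditing as a two-sample test. Among later methods, \citet{iris} audit gateways with random-generation prompts, \citet{onechar} test one-character responses, and \citet{probe} optimize prompts toward next-token decision boundaries. We know of no other proof of the phase transition in this literature.

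\paragraph{Fisher information of softmax and Gibbs distributions.}
The ingredients of our proof are classical. The variance formula \eqref{eq:snr-var} is equivalent to Lemma~3.2 of \citet{b3it}. As a formula for Fisher information, it is standard in work on natural gradients \citep{martens,kunstner} and in statistical physics \citep{crooks}. The identity $Jh=F\bar v/\tau$ is the categorical case of a basic property of exponential families: the derivative of the mean parameters with respect to the natural parameters is the covariance matrix \citep[Proposition~3.1]{wj}. The exponential decay of the non-maximal softmax weights is also standard, and \citet{b3it} use it for $k=1$. Our contribution is to arrange these facts so that neither the inverse nor a separate argument for each phase is needed.

\paragraph{Local power of likelihood ratio tests.}
Theorem~\ref{thm:power} is an instance of Le Cam's theory. The textbook derivation goes through local asymptotic normality and Le Cam's third lemma \citep[Chapters~6, 7 and~15]{vdv}. On a finite vocabulary, both can be replaced by the older device of applying the central limit theorem to the log-likelihood ratio under each hypothesis. The inequality we use to compare tests is that of \citet{np}.

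\section{Conclusion}

The phase transition behind Border Inputs follows from one derivative of the softmax and one expansion of a variance. The resulting formula covers every prompt and every direction of change. As in the original analysis, the limits are taken in order: first $n\to\infty$ at a fixed temperature, then $\tau\to0$. We make no claim about joint limits or about dependent output tokens.

\appendix

\section{Notations}

A vector $v\in\R^d$ is also viewed as the function $i\mapsto v_i$ on tokens, so that $\E_{\p}v=\sum_ip_iv_i$. Inside expectations, products of vectors are taken coordinatewise. Ratios and logarithms of vectors are always coordinatewise. Adding a scalar to a vector adds it to every coordinate, which leaves the variance unchanged. We write $\mathbf 1\{\cdot\}$ for an indicator and $\Rightarrow$ for convergence in distribution.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:power}}
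\label{proof:power}

We use the central limit theorem in the following form, a special case of the Lindeberg--Feller theorem \citep[Proposition~2.27]{vdv}. For each $n$, let $X_{n,1},\dots,X_{n,n}$ be i.i.d.\ real random variables, bounded by a constant independent of $n$. If $\sqrt n\,\E X_{n,1}\to\mu$ and $\Var X_{n,1}\to1$, then $n^{-1/2}\sum_{i}X_{n,i}\Rightarrow\mathcal N(\mu,1)$.

\paragraph{The score.}
Let $\dot\p\in\R^d$ be the derivative of $\p$ along $h$, and let $a:=s\,\dot\p/\p_0$. The coordinates of $\dot\p$ sum to zero, so $\E_{\p_0}a=0$. By differentiability,
\[
a_n:=\sqrt n\,(\p_n/\p_0-1)\to a,
\qquad
\ell_n:=\sqrt n\,\log(\p_n/\p_0)\to a .
\]
For $v:=a-a_d$, where $a_d$ is the last coordinate of $a$, and for $i<d$, we have
\[
(F\bar v)_i=p_{0,i}\,(v_i-\E_{\p_0}v)=s\,\dot p_i=s\,(Jh)_i .
\]
Hence, by \eqref{eq:snr} and \eqref{eq:var}, $s^2\,\SNR^2(h)=\bar v^TF\bar v=\Var_{\p_0}(a)$. Call this number $\sigma^2$, with $\sigma\ge0$.

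\paragraph{A scalar statistic.}
Standardize $\ell_n$ under $\p_0$ by writing
\[
\ell_n=m_n+\sigma_nw_n,
\qquad m_n\in\R,\quad\sigma_n\ge0,\quad\E_{\p_0}w_n=0,\quad\E_{\p_0}w_n^2=1 .
\]
If $\ell_n$ is constant, take $\sigma_n=0$ and any $w_n$ with these two moments. Then $\sigma_n\to\sigma$. The $w_n$ are uniformly bounded, since $p_{0,j}\,w_n(j)^2\le1$ for each $j$. The likelihood ratio of the sample $Y_1,\dots,Y_n$ is
\begin{equation}
\label{eq:lr}
\Lambda_n=\exp\bigl(\sqrt n\,m_n+\sigma_nS_n\bigr),
\qquad
S_n:=\frac1{\sqrt n}\sum_{i=1}^nw_n(Y_i).
\end{equation}
Because $w_n$ is bounded, $\p_n\to\p_0$ and $a_n-\ell_n\to0$, we get $\Var_{\p_n}(w_n)\to1$ and
\[
\sqrt n\,\E_{\p_n}w_n=\E_{\p_0}(a_nw_n)=\E_{\p_0}(\ell_nw_n)+o(1)=\sigma_n+o(1)\to\sigma .
\]
So $S_n\Rightarrow\mathcal N(0,1)$ under $\p_0$ and $S_n\Rightarrow\mathcal N(\sigma,1)$ under $\p_n$. For fixed $t\in\R$, the test $\psi_n:=\mathbf 1\{S_n>t\}$ therefore satisfies
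\[
\TI(\psi_n)\to1-\Phi(t),
\qquad
\TII(\psi_n)\to\Phi(t-\sigma).
\]

\paragraph{Conclusion of the proof.}
If $t>Q_\alpha$, then $\TI(\psi_n)\le\alpha$ for large $n$. By optimality of $\phi_n$,
\[
\limsup_n\TII(\phi_n)\le\Phi(t-\sigma).
\]
If $t<Q_\alpha$, then $\TI(\psi_n)\ge\alpha\ge\TI(\phi_n)$ for large $n$. Put $\lambda_n:=\exp(\sqrt n\,m_n+\sigma_nt)$. By \eqref{eq:lr}, $(\psi_n-\phi_n)(\Lambda_n-\lambda_n)\ge0$ pointwise. Taking expectations under $\p_0$ gives, for large $n$,
\[
\TII(\phi_n)-\TII(\psi_n)\ge\lambda_n\bigl(\TI(\psi_n)-\TI(\phi_n)\bigr)\ge0 .
\]
Thus $\liminf_n\TII(\phi_n)\ge\Phi(t-\sigma)$. Letting $t$ tend to $Q_\alpha$ from each side proves the theorem, including the case $\sigma=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $u:=J_zh$ be the derivative of the logits along $h$. It does not depend on $\tau$.

\paragraph{The inverse cancels.}
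Write $p_i=e^{(z_i-z_d)/\tau}/\sum_je^{(z_j-z_d)/\tau}$. The derivative of $z_i-z_d$ along $h$ is $v_i:=u_i-u_d$, and $v_d=0$. For $i<d$, the quotient rule gives
\[
(Jh)_i=\frac1\tau\Bigl(p_iv_i-p_i\sum_{j<d}p_jv_j\Bigr)=\frac1\tau\,(F\bar v)_i .
\]
Substituting into \eqref{eq:snr} and using \eqref{eq:var},
\begin{equation}
\label{eq:snr-var}
\tau^2\,\SNR^2(h)=\bar v^TF\bar v=\Var_{\p}(v)=\Var_{\p}(u).
\end{equation}

\paragraph{The limit.}
The weight $e^{(z_i-\max_jz_j)/\tau}$ equals $1$ for $i\in\M$. For $i\notin\M$ it has the form $e^{-c/\tau}$ with $c>0$, which is $o(\tau^2)$. Dividing the weights by their sum $k+o(\tau^2)$ gives $\p=\pi+o(\tau^2)$. Since $\Var_{\p}(u)$ is a fixed polynomial in $\p$,
\[
\tau^2\,\SNR^2(h)=\Var_{\pi}(u)+o(\tau^2).
\]
This is \eqref{eq:main}, because $\Var_\pi(u)=h^TJ_z^T\Sigma_{\M}J_zh$. This variance is zero when $k=1$, as $\pi$ is then a point mass, and it is positive whenever it is nonzero. Both items follow. \qed

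\subsection{Proof of Remark~\ref{rem:generic}}
\label{proof:generic}

The numerator in \eqref{eq:main} is $\Var_\pi(J_zh)$, which vanishes if and only if $J_zh$ is constant on $\M$. If $k\ge2$, pick distinct $i,j\in\M$. Every exceptional direction lies in the kernel of the linear form $h\mapsto(J_zh)_i-(J_zh)_j$. This form equals $1$ on the unit direction that increases only the bias $b_i$. Its kernel is therefore a hyperplane, which meets $\mathbb S^{q-1}$ in a set of surface measure zero. \qed

\end{document}
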